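\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\lstar}{\ell^\star}
\newcommand{\E}{\mathbb{E}}
\newcommand{\blo}{\beta_{\mathrm{lo}}}
\newcommand{\bhi}{\beta_{\mathrm{hi}}}
\DeclareMathOperator{\Wealth}{Wealth}

\title{Expected Rejection Times of Betting Tests with Bounded Payoffs:\\ A Short Proof of the Exact Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
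A betting test rejects a hypothesis once a gambler who plays against it becomes rich enough. If the gambler averages the fixed bets with a prior, the rejection time near the null depends on the weight given to small bets. For bounded payoffs, \citet{Orabona26} found the exact leading term of this time, uniformly over all alternatives as the error probability vanishes. Most of his proof is spent on ruling out early rejection, through changes of measure and a sharp quadratic approximation of the log wealth. How accurately does the wealth need to be known? We show that crude bounds at two bets, one on each side of the log-optimal bet, are enough. Unimodality then controls all bets outside the interval between them, and the prior mass of that interval gives the sharp constant. The result is a short, self-contained proof of the full theorem, whose only probabilistic tools are Ville's inequality and Wald's identity.
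\end{abstract}

\section{Introduction}
\label{sec:intro}

A gambler who plays a fair game is unlikely ever to multiply her capital by a large factor. So, if a hypothesis says that a game is fair, winning at that game is a reason to abandon the hypothesis~\citep{Ville39,Shafer21}.

We consider observations $X_i\in[0,1]$ and the hypothesis that their mean is $\mu_0\in(0,1)$. The wealth of a constant betting fraction $\beta$, and its average under a prior $F$, are
\begin{equation}
\label{eq:wealth}
\Wealth_n(\beta):=\prod_{i=1}^n(1+\beta(X_i-\mu_0)),\qquad
\Wealth_n^F:=\int\Wealth_n(\beta)\,\mathrm{d}F(\beta)\,.
\end{equation}
The average is the wealth of a universal portfolio~\citep{Cover91,OrabonaJ24}, and the associated level-$\alpha$ test stops when it reaches $1/\alpha$.

Under an alternative $Q$, let $\beta_Q^\star$ be the bet with the largest expected log return, and let $\lstar_Q$ be that return. \citet[Theorem~2]{Orabona26} proves that the rejection time is asymptotic to
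\[
\frac{\ln(1/\alpha)+a_Q(F)\LL(|\beta_Q^\star|)}{\lstar_Q},
\qquad\text{where}\quad \LL(x):=\ln\max\{1,\ln(1/x)\},
\]
and $a_Q(F)$ measures how fast the prior mass decays near zero. The convergence holds in $L^1$ as $\alpha\to0$, uniformly in $Q$. The upper bound has a short proof. The difficulty is the lower bound, which says that the test really has to pay the prior-dependent term, with its exact coefficient. Hence, the question we address is \emph{how little one needs to know about the wealth to obtain this coefficient}.

Our answer rests on three facts. First, the wealth of any bet, divided by that of $\beta_Q^\star$, is a supermartingale under $Q$. So, a set of bets $J$ is unlikely ever to contribute much more than $F(J)\Wealth_n(\beta_Q^\star)$ to the portfolio. Second, the wealth is unimodal in $\beta$. So, if $J$ is an interval around $\beta_Q^\star$, we can discard all bets outside $J$ by looking only at its two endpoints. Third, $J$ can be very wide, because the ratio of its endpoints affects $\ln(1/F(J))$ only through an iterated logarithm.

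Section~\ref{sec:main} states the theorem, outlines the argument, and compares it with the original one. Appendix~\ref{sec:proofs} contains the complete proof, which does not invoke any result of \citet{Orabona26}.

\section{Related work}
\label{sec:related}

Log-optimal betting originates with \citet{Kelly56} and \citet{Breiman61}. The supermartingale property of wealth relative to the log-optimal bettor is classical~\citep{BellC88,AlgoetC88}, and its one-step form defines the numeraire e-variable of \citet{LarssonRR25}. We include its standard proof by Fatou's lemma; see, for example, \citet[Section~3.1]{Ramdas26}. \citet{Waudby-SmithSJ25} already use numeraire portfolios, together with regret bounds, to analyze rejection times.

\paragraph{Localizing a mixture.}
Priors concentrated near zero were used by \citet{Robbins70} to obtain iterated-logarithm boundaries. \citet{Orabona18} and \citet{OrabonaJ24} bound the wealth of such mixtures from below by keeping only an interval of bets. The latter also use the inequality $\Wealth_n(t\beta)\geq\Wealth_n(\beta)^t$ for $t\in[0,1]$. Our upper bound on the rejection time follows them and \citet{Orabona26}.

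Our lower bound borrows three devices from asymptotic statistics. Splitting a mixture into a neighborhood of the true parameter and a remainder is standard in Bayesian asymptotics~\citep{ClarkeB90}. Controlling a convex function outside a set through its boundary values is familiar from M-estimation~\citep{HjortP93}. Finally, square roots of likelihood ratios are the usual way to control distant parameters~\citep{IbragimovH81}.

\paragraph{Expected rejection times.}
For parametric models, the expected sample size of power-one tests was studied by \citet{RobbinsS74} and \citet{PollakS75}. For bounded means, \citet{Waudby-SmithSJ25} and \citet{AgrawalRR26} obtain the leading term $\ln(1/\alpha)/\lstar_Q$ at a fixed alternative, and the latter also find the order of the expected time near the null. \citet{FlynnLR27} identify the growth rate of general mixtures, again at a fixed alternative. The uniform formula is due to \citet{Orabona26}, and his is the only earlier proof of it that we know.

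\section{Setting}
\label{sec:setting}

Fix $\mu_0\in(0,1)$, and let $\cQ$ be the set of laws on $[0,1]$ whose mean differs from $\mu_0$. The observations $X,X_1,X_2,\ldots$ are i.i.d.\ with law $Q\in\cQ$. Set
\[
\cB:=[-1/(1-\mu_0),1/\mu_0],\qquad M:=\max\{1/\mu_0,1/(1-\mu_0)\}\geq2,
\]
so that $0\leq1+\beta(X-\mu_0)\leq M$ for all bets $\beta\in\cB$.

\paragraph{Portfolio tests.}
A prior is a probability measure $F$ on $\cB$. With the wealths in \eqref{eq:wealth}, its rejection time is
\[
\tau_\alpha^F:=\inf\{n\geq1:\Wealth_n^F\geq1/\alpha\},\qquad 0<\alpha<1\,.
\]
On every sample path, $\beta\mapsto\ln\Wealth_n(\beta)$ is a concave function from $\cB$ to $[-\infty,\infty)$ that vanishes at zero.

\paragraph{The log-optimal bettor.}
The function $\beta\mapsto\E_Q[\ln(1+\beta(X-\mu_0))]$ is upper semicontinuous on $\cB$ and strictly concave where finite. So, it has a unique maximizer $\beta_Q^\star$, called the oracle bet, and we denote the maximum by $\lstar_Q$. At zero the function has value $0$ and derivative $\E_Q[X]-\mu_0\neq0$. Hence, $\lstar_Q>0$ and $\beta_Q^\star\neq0$.

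\paragraph{Two classical tools.}
Ville's inequality states that a nonnegative supermartingale started at 1 ever reaches $1/\epsilon$ with probability at most $\epsilon$~\citep{Ville39}. Wald's identity states that $\E[\sum_{i=1}^TZ_i]=\E[Z_1]\E[T]$ for integrable i.i.d.\ variables $Z_i$ and a bounded stopping time $T$. We apply both under $Q$ only.

\section{Main results}
\label{sec:main}

We now state the theorem under its original hypotheses and explain the new argument. Complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Uniform expected rejection times}

We start from the class of priors in \citet[Definition~1]{Orabona26}.

\begin{definition}[Logarithmic decay index]
\label{def:prior}
Suppose that $F$ has a density $f$ with a positive lower bound on every compact subset of $(-1/(1-\mu_0),1/\mu_0)\setminus\{0\}$, and write $h(\beta):=|\beta|f(\beta)$. Suppose also that
\[
a_\pm(F):=\lim_{\beta\to0^\pm}\frac{\ln(1/h(\beta))}{\ln\ln(1/|\beta|)}
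\]
both exist as extended real numbers. The \emph{logarithmic decay index} is $a(F):=\max\{a_+(F),a_-(F)\}$.
\end{definition}

Note that $a_\pm(F)\geq1$. Otherwise, $f$ would dominate the nonintegrable function $1/(|\beta|\ln(1/|\beta|))$ on one side of zero.

\begin{theorem}[{\citealp[Theorem~2]{Orabona26}}]
\label{thm:main}
Let $F$ be as in Definition~\ref{def:prior}, with $a(F)<\infty$. For $Q\in\cQ$, let $a_Q(F)$ be $a_+(F)$ if $\beta_Q^\star>0$ and $a_-(F)$ if $\beta_Q^\star<0$, and set
\[
\widetilde B_\alpha^F(Q):=\frac{\ln(1/\alpha)+a_Q(F)\LL(|\beta_Q^\star|)}{\lstar_Q}\,.
\]
Then,
\begin{equation}
\label{eq:main}
\lim_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\ \E_Q\left[\left|\frac{\tau_\alpha^F}{\widetilde B_\alpha^F(Q)}-1\right|\right]=0\,.
\end{equation}
Consequently, $\E_Q[\tau_\alpha^F]/\widetilde B_\alpha^F(Q)\to1$ uniformly in $Q\in\cQ$.
\end{theorem}

\begin{proof}[Proof sketch]
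Assume $b:=\beta_Q^\star>0$, and let $H$ be the numerator of $\widetilde B_\alpha^F(Q)$. The oracle log wealth $\ln\Wealth_n(b)$ is a random walk with drift $\lstar_Q$. We show that rejection happens when this walk is close to $H$.

For the upper bound, let $I$ be a short interval just below $b$. By concavity, every bet in $I$ earns almost the oracle log wealth. So, the test has rejected once the walk slightly exceeds $\ln\frac1{\alpha F(I)}$, and Wald's identity bounds the time this takes (Lemma~\ref{lemma:upper}).

For the lower bound, let $J$ be the set of bets between $b/(2M^2H)$ and $4Mb$. The first of these two bets is too small to make much money in $H/\lstar_Q$ rounds. The second, when it is admissible, is so large that the square root of its wealth is a supermartingale. On the other hand, the oracle is rich at the rejection time, because the portfolio is. By unimodality, if rejection occurs within $H/\lstar_Q$ rounds, then with high probability all rich bets lie in $J$. These bets contribute at most a constant times $F(J)\Wealth_n(b)$, so the walk must have nearly reached $\ln\frac1{\alpha F(J)}$ (Lemma~\ref{lemma:lower}).

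Integrating the density shows that both levels equal $H$ to first order (Lemma~\ref{lemma:mass}).
\end{proof}

The proof uses the density only on the side of the oracle bet. Hence, it also gives the one-sided version of \eqref{eq:main} in \citet[Corollary~8]{Orabona26}.

\subsection{Comparison with the earlier proof}

The lower bound of \citet[Lemmas~17, 18, and~21]{Orabona26} begins by constructing the Kullback--Leibler projection of $Q$ onto the null. For oracle bets away from zero, it combines a change of measure with Kolmogorov's maximal inequality. For small oracle bets, it splits time in two and treats the first part by another change of measure. The second part requires time-uniform concentration of two empirical moments, a quadratic bound on the log wealth with a sharp constant, and a matching expansion of $\lstar_Q$. A chord inequality then integrates the quadratic bound against the singular density.

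Lemmas~\ref{lemma:one-step} and~\ref{lemma:lower} replace all of these steps. We never introduce a null law, and one argument covers all oracle bets and all times up to $\widetilde B_\alpha^F(Q)$. Because we compare the portfolio directly with the oracle wealth, the rate $\lstar_Q$ appears by definition, and no expansion has to reproduce it. The variance of $X$ plays no role. The singularity of the density is harmless, since the bets near zero lie outside $J$ and have total mass at most 1. In fact, Lemma~\ref{lemma:lower} does not require a density.

The remaining steps were already short, and we claim no novelty for them. The interval $I$, the estimate of its mass, the stopping argument, and the passage to $L^1$ follow \citet[Lemmas~19, 20, and~22]{Orabona26}. The second-moment bound in the proof of our Lemma~\ref{lemma:one-step} also occurs in the proof of his Lemma~18, where it is derived from the projection.

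\subsection{Worst-case efficiency}

\citet{Orabona26} measures a prior by its efficiency,
\[
\eff(\tau^F):=\limsup_{\alpha\downarrow0}\ \sup_{Q\in\cQ}\frac{\E_Q[\tau_\alpha^F]}{B_\alpha(Q)},
\qquad
B_\alpha(Q):=\frac{\ln(1/\alpha)+\LL(|\beta_Q^\star|)}{\lstar_Q}\,.
\]
To compute it when the index is infinite, he returns to his Lemma~21. Our lower bound covers this case too.

\begin{corollary}[{\citealp[Corollary~6]{Orabona26}}]
\label{cor:efficiency}
Every prior as in Definition~\ref{def:prior} has $\eff(\tau^F)=a(F)$, whether or not $a(F)$ is finite.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have given a short proof of the uniform rejection-time formula for portfolio tests. It reduces the problem to the prior masses of two intervals, a narrow one for the upper bound and a wide one for the lower bound. The decay index is needed only to check that these masses give the same leading term. The argument does not identify lower-order terms, which would require a narrower interval in the lower bound and a finer upper bound.

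\appendix

\section{Proofs of Section~\ref{sec:main}}
\label{sec:proofs}

The reflection $(X,\mu_0,\beta)\mapsto(1-X,1-\mu_0,-\beta)$ preserves all wealths and exchanges the two indices. So, it suffices to treat alternatives with a positive oracle bet. For such a $Q$, write
\[
b:=\beta_Q^\star>0,\qquad \ell:=\lstar_Q,\qquad U:=b(X-\mu_0),\qquad Z:=\ln(1+U),\qquad L_n:=\Wealth_n(b)\,.
\]
Since $Z\leq\ln M$ and $\E_Q[Z]=\ell>0$, the variable $Z$ is integrable. In particular, $1+U$ and $L_n$ are almost surely positive. Given $\epsilon\in(0,1/4]$ and $H\geq1$, define
\begin{equation}
\label{eq:intervals}
I:=[(1-2\epsilon)b,(1-\epsilon)b],\qquad
\blo:=\frac{b}{2M^2H},\qquad \bhi:=4Mb,\qquad J:=[\blo,\bhi]\cap\cB\,.
\end{equation}

We need four lemmas. The first collects three consequences of the optimality of $b$.

\begin{lemma}
\label{lemma:one-step}
The following inequalities hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
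\item $\E_Q[(1+\beta(X-\mu_0))/(1+U)]\leq1$ for every $\beta\in\cB$.
\item $\E_Q[(1+U)^s]\leq1+s(1+M^2s)\ell$ for every $s\in[0,1]$.
\item $\E_Q[\sqrt{1+4MU}]\leq1$, provided that $\bhi\in\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), call the ratio $V\geq0$. The bet $(1-t)b+t\beta$ has multiplier $(1+U)(1+t(V-1))$, so the optimality of $b$ gives $\E_Q[t^{-1}\ln(1+t(V-1))]\leq0$ for $0<t\leq1/2$. The integrand is at least $t^{-1}\ln(1-t)\geq-2$ and tends to $V-1$ as $t\downarrow0$. By Fatou's lemma, $\E_Q[V]\leq1$.

For (ii), Taylor's theorem and $Z\leq\ln M$ give
\[
e^{-Z}\geq1-Z+\frac{Z^2}{2M}
\qquad\text{and}\qquad
e^{sZ}\leq1+sZ+\frac{Ms^2Z^2}{2}\,.
\]
By (i) with $\beta=0$, we have $\E_Q[e^{-Z}]\leq1$. So, the first inequality yields $\E_Q[Z^2]\leq2M\ell$, and the second then yields (ii).

For (iii), expanding the products and using $1+U\leq M$, we have
\[
(1+(2M+1)U)^2-(1+4MU)(1+U)^2=4MU^2(M-1-U)\geq0\,.
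\]
Both $4Mb$ and the smaller bet $(2M+1)b$ are in $\cB$, so their multipliers are nonnegative. Hence, $\sqrt{1+4MU}\leq(1+(2M+1)U)/(1+U)$, and we apply (i) with $\beta=(2M+1)b$.
\end{proof}

The next lemma is the core of the proof. It rules out early rejection using only the mass of $J$.

\begin{lemma}
\label{lemma:lower}
Let $F$ be any prior with $F(J)>0$, and let $0<\alpha\leq\epsilon^3$. With $Q$-probability at least $1-5\epsilon$,
\[
\ell\,\tau_\alpha^F\geq\min\left\{H,\ \frac1{1+M^2\epsilon}\left(\ln\frac1{\alpha F(J)}-\ln\frac2\epsilon-\frac1\epsilon\ln\frac1\epsilon\right)\right\}.
\]
\end{lemma}
\begin{proof}
Consider the following processes, omitting (d) if $\bhi\notin\cB$:
\begin{gather*}
\text{(a)}\ \ \frac{\Wealth_n^F}{L_n},\qquad
\text{(b)}\ \ \frac{\int_J\Wealth_n(\beta)\,\mathrm{d}F(\beta)}{F(J)L_n},\qquad
\text{(c)}\ \ e^{-n\ell/H}\Wealth_n(\blo),\\
\text{(d)}\ \ \sqrt{\Wealth_n(\bhi)},\qquad
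\text{(e)}\ \ e^{-n\epsilon(1+M^2\epsilon)\ell}L_n^\epsilon\,.
\end{gather*}
Each is a nonnegative $Q$-supermartingale started at 1, by Lemma~\ref{lemma:one-step}. Indeed, (a) and (b) are averages of the processes $\Wealth_n(\beta)/L_n$, which are supermartingales by part (i). For (c), part (ii) with $s=1$ gives $\E_Q[U]\leq2M^2\ell$, so $\E_Q[1+\blo(X-\mu_0)]\leq1+\ell/H\leq e^{\ell/H}$. For (d) we use part (iii), and for (e) we use part (ii) with $s=\epsilon$. By Ville's inequality, with probability at least $1-5\epsilon$, all of them stay strictly below $1/\epsilon$ forever.

Work on this event, and set $n:=\tau_\alpha^F$. We may assume $n\ell\leq H$, since otherwise there is nothing to prove. Then, (a), (c), and (d) give
\[
\Wealth_n(b)=L_n>\epsilon/\alpha\geq\epsilon^{-2},\qquad
\Wealth_n(\blo)<e/\epsilon<\epsilon^{-2},\qquad
\Wealth_n(\bhi)<\epsilon^{-2}\ \text{ if }\bhi\in\cB\,.
\]
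The set $\{\beta\in\cB:\Wealth_n(\beta)>\epsilon^{-2}\}$ is an interval, because the log wealth is concave. It contains $b$, but neither $\blo<b$ nor $\bhi>b$. So, it is contained in $J$. Splitting the portfolio into the bets outside and inside $J$, and using $\epsilon^{-2}\leq\epsilon/\alpha$ and (b), we obtain
\[
\frac1\alpha\leq\Wealth_n^F\leq\epsilon^{-2}+\int_J\Wealth_n(\beta)\,\mathrm{d}F(\beta)\leq\frac1{2\alpha}+\frac{F(J)L_n}{\epsilon}\,.
\]
This bounds $L_n$ from below, while (e) bounds it from above:
\[
\ln\frac1{\alpha F(J)}-\ln\frac2\epsilon\leq\ln L_n\leq(1+M^2\epsilon)n\ell+\frac1\epsilon\ln\frac1\epsilon\,.
\]
Solving for $n\ell$ completes the proof.
\end{proof}

In the opposite direction, the mass of $I$ controls the expected time.

\begin{lemma}
\label{lemma:upper}
Let $F$ be any prior with $F(I)>0$, and let $0<\alpha<1$. Then,
\[
\ell\,\E_Q[\tau_\alpha^F]\leq A+\ln M,\qquad\text{where}\quad A:=\frac1{1-2\epsilon}\ln\frac1{\alpha F(I)}>0\,.
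\]
\end{lemma}
\begin{proof}
Let $T:=\inf\{n\geq1:\ln L_n\geq A\}$. If $T<\infty$ and $tb\in I$, concavity gives $\ln\Wealth_T(tb)\geq t\ln L_T\geq(1-2\epsilon)A$. Integrating over $I$ gives $\Wealth_T^F\geq1/\alpha$, so $\tau_\alpha^F\leq T$. The increments of $\ln L_n$ are at most $\ln M$. Hence, for every integer $N\geq1$, Wald's identity gives
\[
\ell\,\E_Q[T\wedge N]=\E_Q[\ln L_{T\wedge N}]\leq A+\ln M\,.
\]
The claim follows by monotone convergence.
\end{proof}

It remains to estimate the two masses. Both are positive under Definition~\ref{def:prior}, since $f>0$ on $(0,1/\mu_0)$.

\begin{lemma}
\label{lemma:mass}
Let $F$ be as in Definition~\ref{def:prior}, and fix a finite $a$ with $1\leq a\leq a_+(F)$. For $0<\alpha\leq1/e$, take $H:=\ln(1/\alpha)+a\LL(b)$ in \eqref{eq:intervals}. There is a constant $C$, depending only on $\mu_0,F,a,\epsilon$, such that
\begin{align}
\ln\frac1{\alpha F(J)}&\geq(1-\epsilon)H-\ln\ln(8M^3H)-C,\label{eq:mass-J}\\
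\ln\frac1{\alpha F(I)}&\leq(1+\epsilon)H+C\qquad\text{if }a=a_+(F)\,.\label{eq:mass-I}
\end{align}
\end{lemma}
\begin{proof}
The function $\LL$ is nonnegative and nonincreasing. Also, $|\LL(x)-\LL(y)|\leq|\ln(x/y)|$, because $u\mapsto\ln\max\{1,u\}$ is 1-Lipschitz.

Since $a-\epsilon<a_+(F)$, there is $r\in(0,1/e)$ such that $h(\beta)\leq e^{-(a-\epsilon)\LL(\beta)}$ on $(0,r]$. If $\bhi\leq r$, then
\[
F(J)=\int_{\blo}^{\bhi}h(\beta)\,\frac{\mathrm{d}\beta}{\beta}\leq e^{-(a-\epsilon)\LL(\bhi)}\ln\frac{\bhi}{\blo}
\leq e^{C-(a-\epsilon)\LL(b)}\ln(8M^3H)
\]
for any $C\geq a\ln(4M)$. If $\bhi>r$, the last expression is at least $1\geq F(J)$ for any $C\geq a\LL(r/(4M))$. Taking logarithms and using $\LL(b)\leq H$ gives \eqref{eq:mass-J}.

If $a=a_+(F)$, there is $c>0$ such that $h(\beta)\geq c\,e^{-(a+\epsilon)\LL(\beta)}$ on $(0,(1-\epsilon)/\mu_0]$. This follows from the definition of $a_+(F)$ near zero, and from the lower bound on compact sets elsewhere. This range contains $I$, and $\LL(\beta)\leq\LL(b)+\ln2$ on $I$. So,
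\[
F(I)=\int_Ih(\beta)\,\frac{\mathrm{d}\beta}{\beta}\geq c\,e^{-(a+\epsilon)(\LL(b)+\ln2)}\ln\frac{1-\epsilon}{1-2\epsilon}\,.
\]
Taking logarithms, using $\LL(b)\leq H$, and enlarging $C$ gives \eqref{eq:mass-I}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Fix $\epsilon\in(0,1/4]$, take $H$ as in Lemma~\ref{lemma:mass} with $a=a_+(F)$, and set $\xi:=\ell\,\tau_\alpha^F/H=\tau_\alpha^F/\widetilde B_\alpha^F(Q)$. We write $o(1)$ for deterministic terms that vanish uniformly in $Q$ as $\alpha\downarrow0$, with $\epsilon$ fixed. Since $H\geq\ln(1/\alpha)$, both $1/H$ and $\ln\ln(8M^3H)/H$ are $o(1)$.

Lemma~\ref{lemma:upper} and \eqref{eq:mass-I} give
\[
\E_Q[\xi]\leq\frac{1+\epsilon}{1-2\epsilon}+o(1)\leq1+6\epsilon+o(1)\,.
\]
For $\alpha\leq\epsilon^3$, Lemma~\ref{lemma:lower} and \eqref{eq:mass-J} show that, with probability at least $1-5\epsilon$,
\[
\xi\geq\frac{1-\epsilon}{1+M^2\epsilon}-o(1)\geq1-(M^2+1)\epsilon-o(1)\,.
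\]
On the complementary event we still have $\xi\geq0$. So,
\begin{equation}
\label{eq:shortfall}
\E_Q[(1-\xi)_+]\leq(M^2+6)\epsilon+o(1)\,.
\end{equation}
Therefore,
\[
\E_Q[|\xi-1|]=\E_Q[\xi]-1+2\,\E_Q[(1-\xi)_+]\leq(2M^2+18)\epsilon+o(1)\,.
\]
Taking the supremum over $Q$, then letting $\alpha\downarrow0$, and finally letting $\epsilon\downarrow0$ proves \eqref{eq:main}. The last assertion follows from $|\E_Q[\xi]-1|\leq\E_Q[|\xi-1|]$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:efficiency}}

\begin{proof}
If $a(F)<\infty$, then $\widetilde B_\alpha^F(Q)\leq a(F)B_\alpha(Q)$, and Theorem~\ref{thm:main} gives $\eff(\tau^F)\leq a(F)$. If $a(F)=\infty$, this inequality is trivial.

For the reverse inequality, assume by reflection that $a(F)=a_+(F)$. Fix a finite $a$ with $1\leq a\leq a_+(F)$, and take $H$ as in Lemma~\ref{lemma:mass}. The proof of \eqref{eq:shortfall} used only Lemma~\ref{lemma:lower} and \eqref{eq:mass-J}, so it applies to $\xi:=\ell\,\tau_\alpha^F/H$ with this $H$. Since $\xi\geq1-(1-\xi)_+$, we have, uniformly over alternatives with $b>0$,
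\[
\frac{\E_Q[\tau_\alpha^F]}{B_\alpha(Q)}\geq\bigl(1-(M^2+6)\epsilon-o(1)\bigr)\,\frac{\ln(1/\alpha)+a\LL(b)}{\ln(1/\alpha)+\LL(b)}\,.
\]
The Bernoulli law with mean $\mu_0+\Delta$ has $b=\Delta/(\mu_0(1-\mu_0))$. So, for each fixed $\alpha$, the last fraction tends to $a$ as $\Delta\downarrow0$. Letting $\alpha\downarrow0$ and then $\epsilon\downarrow0$ gives $\eff(\tau^F)\geq a$. Taking the supremum over $a$ completes the proof.
\end{proof}

\end{document}
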